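\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\LAT}{LAT}
\DeclareMathOperator{\med}{median}

\begin{document}
\title{A Primorial Lower Bound and a Max-Norm Phase Transition for the Redundancy of the Full-Range Robust Multidimensional Chinese Remainder Theorem}
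\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust multidimensional Chinese remainder theorem (MD-CRT) reconstructs a $D$-dimensional integer vector from $L$ remainders whose errors have norm at most $\tau$. Its cost is the redundancy, i.e., the product of the absolute determinants of the moduli divided by the dynamic range. The existing moduli, which share a common factor, cost $d^{L-1}$ at best, where $d$ is the determinant of the best factor. In this paper, we study how far this can be improved by arbitrary integer matrix moduli, for integer errors and the full dynamic range. Robustness is defined by a lattice condition that is always sufficient, and that is necessary for every algorithm when the remainder cells are wide. We first prove, for every norm, a lower bound in terms of a product of consecutive primes. It shows that common factors are optimal up to a constant independent of $L$. For the max norm and integer $\tau$, we then construct explicit moduli that are within a factor $4\tau+1$ of optimal whenever $L\leq D+1$. For this norm and fixed $\tau$, the two results show that the minimum redundancy per modulus and per dimension approaches the median of $2\tau+1$, $L^{1/D^2}$, and $4\tau+1$ as $D,L\to\infty$. They also show that, as $D\to\infty$, the logarithm of the largest gain over common factors is asymptotic to the number of primes below $d^D$. For fixed $D\geq2$ and $\tau\to\infty$, the latter law holds up to an explicit constant in both the Euclidean and max norms.
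\end{abstract}

\section{Introduction}
The Chinese remainder theorem (CRT) recovers an integer from its remainders, but a small error in one remainder can destroy the result. The robust CRT avoids this by making the moduli redundant: if they share a common factor, then errors below a quarter of that factor do not affect the quotients \cite{WX,multi}. For moduli with a given common factor, the quarter cannot be increased in general \cite{Xu}. The choice of such moduli has been optimized in \cite{Yan}. A separate line of work fixes scalar moduli and obtains robustness by giving up part of the dynamic range \cite{towards,HX,GX2}.

Xiao, Xia, and Wang \cite{XXW} extended the robust CRT to integer vectors. Their moduli are $D\times D$ integer matrices
\begin{equation}\label{cf}
\M_i=\M\bm{\Gamma}_i\quad\text{for }1\leq i\leq L,
\end{equation}
with pairwise commutative and coprime $\bm{\Gamma}_i$'s. We call these \emph{common-factor moduli}. They tolerate any remainder error bound $\tau$ below a quarter of the minimum distance of the lattice generated by $\M$. They do so on a \emph{full range}, i.e., on $|\det\R|$ vectors, where $\R$ is a least common right multiple (lcrm) of the moduli. General moduli were left open in \cite{XXW}. Xiao, Huo, and Xia \cite{XHX} gave a sufficient condition for them in terms of pairwise greatest common left divisors (gcld's). Guo and Xia \cite{GX} applied that condition in several stages, and showed that a non-diagonal $\M$ can outperform every diagonal one in the Euclidean norm.

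In sub-Nyquist sampling, $|\det\M_i|$ is the density of the $i$-th sampler. The price of robustness is therefore the \emph{redundancy}
\begin{equation}\label{red}
\rho=\frac{\prod_{i=1}^{L}|\det\M_i|}{|\det\R|},
\end{equation}
the factor by which the dynamic range falls short of the product of the sampling densities. For a given $\tau$, the best common-factor moduli have $\rho=d^{L-1}$, where $d$ is the least absolute determinant of an admissible $\M$. The gcld conditions of \cite{XHX,GX} cannot go below this value (see Lemma \ref{bench}). In this paper, we ask how far below it any moduli can go.

Let $\rho^*(L)$ be the least redundancy of $L$ moduli that are robust against integer errors on a full range. We define robustness by a condition on lattices (Definition \ref{defrob}). The condition is always sufficient. It is also necessary, for every algorithm and every full range, when the cells in which the remainders lie are wide compared with $\tau$.

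Our main result is a lower bound for every norm. With $p_1<p_2<\cdots$ denoting the primes, it reads
\begin{equation}\label{defF}
\rho^*(L)\geq4^{-d}F(L),\quad F(L)\triangleq\prod_{i=1}^{L-1}\min\big\{d,\,p_{\lceil i/D\rceil}^{1/D}\big\}.
\end{equation}
The obstruction is arithmetic. Roughly speaking, a prime factor of $\rho$ can give a saving on only $D$ moduli, and a prime above $d^D$ gives none. Consequently, the largest gain over \cite{XXW},
\begin{equation}\label{defG}
G\triangleq\sup_{L\geq2}\ d^{L-1}/\rho^*(L),
\end{equation}
is finite for every $D$, $\tau$, and norm.

We then show that the bound is asymptotically attained for the max norm and a fixed integer $\tau\geq1$, where $d=(4\tau+1)^D$. As $D,L\to\infty$ at arbitrary relative rates,
\begin{equation}\label{phase}
\rho^*(L)^{\frac{1}{D(L-1)}}=\med\big\{2\tau+1,\,L^{1/D^2},\,4\tau+1\big\}+o(1).
\end{equation}
There are thus three regimes. Up to about $(2\tau+1)^{D^2}$ moduli, the quarter of \cite{XXW} can in effect be replaced by a half. Beyond about $(4\tau+1)^{D^2}$ moduli, the quarter is optimal. In between, the supply of primes decides. Moreover, $\ln G$ is asymptotic to the number of primes below $d^D$ as $D\to\infty$. For fixed $D\geq2$ and $\tau\to\infty$, we prove this up to an explicit constant factor, in the Euclidean norm as well as the max norm.

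The max-norm moduli are built from explicit blocks of at most $D+1$ matrices. With a suitable parameter, each block is by itself within a factor $4\tau+1$ of the least redundancy, and it has a simple reconstruction algorithm. The blocks use the known lattice tiling by notched cubes, or chairs \cite{Stein,BE}. The fixed-$D$ result uses the equidistribution of sublattices of prime index \cite{GM,COU}. To our knowledge, the lower bound and the two asymptotic laws are new. We make no claim about reduced ranges.

The rest of this paper is organized as follows. Section \ref{s2} recalls the facts we use and defines robustness. Section \ref{s3} proves the lower bound. Section \ref{s4} constructs the blocks. Section \ref{s5} combines them and proves the asymptotic laws. Section \ref{s6} concludes. The lemmas are proved in the Appendix.

\textit{Notations}: Matrices and vectors are boldfaced, and $x(j)$ is the $j$-th element of $\x$. The letter $p$ always denotes a prime, and $\pi(y)$ is the number of primes not exceeding $y$. A tuple of vectors is \emph{constant} if all its entries are equal. Constants implied by $O_\tau(\cdot)$ depend only on $\tau$. All moduli are nonsingular $D\times D$ integer matrices, and $L\geq2$.

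\section{Preliminaries}\label{s2}
We use the following concepts; see \cite{XXW} for the first two.
\begin{itemize}
\item[i)] \textit{Lattices}: $\LAT(\M)=\M\Z^D$, and $\lambda_{\LAT(\M)}$ is its minimum distance. An lcrm $\R$ of the moduli generates $\bigcap_i\LAT(\M_i)$. A gcld of two moduli generates the sum of their lattices. They are left coprime if this sum is $\Z^D$.
\item[ii)] \textit{Division}: The cell $\N(\M)=\M[0,1)^D\cap\Z^D$ has $|\det\M|$ elements. Each $\m\in\Z^D$ is uniquely $\M_i\n_i+\rr_i$, with folding vector $\n_i\in\Z^D$ and remainder $\rr_i\in\N(\M_i)$.
\item[iii)] \textit{Errors}: Fix a norm and $\tau>0$. Let $\E=\{\e\in\Z^D:\|\e\|\leq\tau\}$, $\E_2=\E+\E$, and $\E_4=\E_2+\E_2$. The erroneous remainders are $\widetilde{\rr}_i=\rr_i+\e_i$ with $\e_i\in\E$.
\item[iv)] \textit{The number $d$}: It is the least index of a sublattice of $\Z^D$ that meets $\E_4$ only in $\mathbf{0}$. For the max norm and integer $\tau$, we have $d=(4\tau+1)^D$, since the points of $\E_2$ must be incongruent and $(4\tau+1)\Z^D$ qualifies.
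\item[v)] \textit{Consistency}: A tuple $(\x_1,\ldots,\x_L)\in(\Z^D)^L$ is consistent if some $\m\in\Z^D$ satisfies $\m\equiv\x_i\bmod\M_i$ for all $i$. The image of $\Z^D$ in $\prod_i\Z^D/\LAT(\M_i)$ has $|\det\R|$ elements. So the consistent tuples form a subgroup of index $\rho$.
\end{itemize}

\begin{proposition}[\!\!\cite{XXW}]\label{pcrt}
A vector in $\N(\R)$ is determined by its remainders. For the moduli (\ref{cf}), $\M\bm{\Gamma}_1\cdots\bm{\Gamma}_L$ is an lcrm.
\end{proposition}

\begin{proposition}[Primes \cite{HW}]\label{pprime}
We have $\pi(y)\sim y/\ln y$ and $p_j\sim j\ln j$. For every integer $y\geq1$, $\prod_{p\leq y}p\leq4^y$, and there is a prime in $(y,2y]$.
\end{proposition}

\begin{proposition}[\!\!\cite{GM,COU}]\label{pequi}
Fix $n\geq2$. As $p\to\infty$, the sublattices of index $p$ in $\Z^n$, rescaled to covolume $1$, become equidistributed with respect to the invariant probability measure on $\mathrm{SL}_n(\mathbb{R})/\mathrm{SL}_n(\Z)$.
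\end{proposition}

The next definition is a full-range vector version of the ambiguity tests used for scalar moduli in \cite{HX,GX2}.

\begin{definition}\label{defrob}
The moduli are \emph{$\tau$-robust} if every consistent tuple in $\E_2^L$ is constant. The least redundancy of $L$ such moduli is $\rho^*(L)$.
\end{definition}

Equivalently, the classes of $\m+\e_i$ modulo $\M_i$ determine all the differences $\e_i-\e_1$. To relate this to reconstruction, we call the moduli \emph{wide} if
\begin{equation}\label{wide}
\sum_{i=1}^{L}\ \max_{\x\in\mathbb{R}^D,\,\|\x\|\leq4\tau}\|\M_i^{-1}\x\|_1<1.
\end{equation}

\begin{lemma}\label{oper}
\begin{enumerate}
\item If the moduli are $\tau$-robust, then the erroneous remainders determine all the folding vectors of each of the $|\det\R|$ vectors $\m$ with $\M_1\n_1\in\N(\R)$. The estimate $\widetilde{\m}=\frac1L\sum_i(\M_i\n_i+\widetilde{\rr}_i)$ then satisfies $\|\widetilde{\m}-\m\|\leq\tau$.
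\item Let the moduli be wide, and let $\mathcal{A}\subset\Z^D$ have $|\det\R|$ elements. Suppose that some function $\widetilde{\m}$ of the erroneous remainders satisfies $\|\widetilde{\m}-\m\|\leq\tau$ whenever $\m\in\mathcal{A}$, $\e_i\in\E$, and $\widetilde{\rr}_i\in\N(\M_i)$ for all $i$. Then the moduli are $\tau$-robust.
\item Any moduli can be made wide by multiplying them by suitable integers, without changing the consistent tuples.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{aoper}.
\end{IEEEproof}

Hence $\rho^*(L)$ is also the least redundancy of wide moduli for which any algorithm has error at most $\tau$ on any full range.

\begin{remark}
Part 2) needs some assumption on the cells. The modulus $\left(\begin{smallmatrix}q&0\\qJ&1\end{smallmatrix}\right)$ has the cell $\{(a,aJ)^T:0\leq a<q\}$. For large $J$, its points are more than $2\tau$ apart, so a remainder can be corrected on its own. This is an artifact of the basis, since the lattice is $q\Z\times\Z$ for every $J$. Like the conditions in \cite{XXW,XHX} that involve minimum distances of $\M$ or of gcld's, Definition \ref{defrob} depends only on the lattices.
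\end{remark}

We next identify the benchmark set by the existing results.

\begin{lemma}\label{bench}
\begin{enumerate}
\item The moduli (\ref{cf}) have $\rho=|\det\M|^{L-1}$. They are $\tau$-robust if and only if $\LAT(\M)\cap\E_4=\{\mathbf{0}\}$. So their least redundancy, when $\tau$-robust, is $d^{L-1}$.
\item Suppose that, as in \cite{XHX}, there is an index $l$ such that $\tau<\lambda_{\LAT(\mathbf{G}_i)}/4$ for all $i\neq l$, where $\mathbf{G}_i$ is a gcld of $\M_l$ and $\M_i$. Then the moduli are $\tau$-robust and $\rho\geq d^{L-1}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{abench}.
\end{IEEEproof}

If the moduli are partitioned into groups, then $\rho$ is the product of the redundancies of the groups and the redundancy of their lcrm's. So $\rho\geq d^{L-1}$ also holds for a multi-stage scheme \cite{multi,GX} in which every stage meets the condition in 2).

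\section{A Lower Bound for Arbitrary Moduli}\label{s3}
In this section, the norm is arbitrary. We describe the consistent tuples by parity checks. The group
\[
\mathcal{X}_i=\LAT(\M_i^{-T})/\Z^D\subset(\mathbb{Q}/\Z)^D
\]
is the character group of $\Z^D/\LAT(\M_i)$ under the pairing $\bm{\xi}^T\x\bmod1$. Hence the annihilator of the consistent tuples is
\[
\C=\Big\{(\bm{\xi}_1,\ldots,\bm{\xi}_L)\in\prod_i\mathcal{X}_i:\ \sum_i\bm{\xi}_i=\mathbf{0}\Big\}.
\]
By duality for finite abelian groups, $|\C|=\rho$, and $(\x_i)$ is consistent if and only if $\sum_i\bm{\xi}_i^T\x_i\equiv0\bmod1$ for all $(\bm{\xi}_i)\in\C$. Let $\C_p$ be the subgroup of elements of $p$-power order, so that $\C=\bigoplus_p\C_p$. For $S\subset\{1,\ldots,L\}$, define the homomorphism
\[
\sigma_S:\C\to(\mathbb{Q}/\Z)^D,\qquad(\bm{\xi}_i)\mapsto\sum_{i\in S}\bm{\xi}_i.
\]

The first lemma says that robustness needs many checks across every cut of the moduli.

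\begin{lemma}\label{cut}
If the moduli are $\tau$-robust, then $|\sigma_S(\C)|\geq d$ for every nonempty proper subset $S$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{acut}.
\end{IEEEproof}

The second says that, at a single prime, at most $D$ parts of a partition can obtain their checks for free. It rests on the standard fact that a finite subgroup of $(\mathbb{Q}/\Z)^D$ has at most $D$ generators, which is also behind Helly-type theorems for cosets \cite{Dom}.

\begin{lemma}\label{local}
For every partition $S_1,\ldots,S_c$ of $\{1,\ldots,L\}$ and every prime $p$, there is a set $I_p\subset\{1,\ldots,c\}$ with $|I_p|\leq D$ such that
\[
|\C_p|\geq\prod_{j\notin I_p}|\sigma_{S_j}(\C_p)|.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{alocal}.
\end{IEEEproof}

We then have the following result.

\begin{theorem}[Primorial lower bound]\label{tlow}
For every $D$, $\tau$, and norm, any $L$ moduli that are $\tau$-robust have
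\begin{equation}\label{low}
\rho\geq\frac{F(L)}{\prod_{p<d}p}\geq4^{-d}F(L),
\end{equation}
where $F(L)$ is given in (\ref{defF}).
\end{theorem}
\begin{IEEEproof}
Let $g=\lceil(L-1)/D\rceil$ and $z=\min\{d,p_g^{1/D}\}\geq1$. Call a prime small if $p<z$, and large otherwise. Let $s$ be the number of small primes, and let $\mathcal{P}$ be the set of large primes dividing $\rho$. Write
\[
\rho=\rho_0\prod_{p\in\mathcal{P}}p^{\nu_p},\qquad\rho_0=\prod_{p<z}|\C_p|.
\]

We first show that the large primes connect few moduli. For $p\in\mathcal{P}$, let $T_p$ be the set of indices $i$ with $\sigma_{\{i\}}(\C_p)\neq\{\mathbf{0}\}$. Each of these groups has at least $p$ elements. Lemma \ref{local}, applied to the partition into singletons, gives $p^{\nu_p}\geq p^{|T_p|-D}$. Thus $|T_p|\leq D+\nu_p$.

Start from the partition into singletons and, for each $p\in\mathcal{P}$ in turn, merge all the parts that meet $T_p$. This gives a partition $S_1,\ldots,S_c$ in which every $T_p$ lies within one part, and
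\begin{equation}\label{parts}
c\geq L-\sum_{p\in\mathcal{P}}(D+\nu_p-1).
\end{equation}

We next show that the small primes must pay for connecting these parts, namely that
\begin{equation}\label{small}
\rho_0\geq z^{c-1-Ds}.
\end{equation}
This is trivial if $c=1$, so let $c\geq2$. For $p\in\mathcal{P}$, an element of $\C_p$ has sum zero and is supported in one part. Hence $\sigma_{S_j}(\C_p)=\{\mathbf{0}\}$ for every $j$. By Lemma \ref{cut},
\[
\prod_{p<z}|\sigma_{S_j}(\C_p)|=|\sigma_{S_j}(\C)|\geq d\geq z\quad\text{for }1\leq j\leq c.
\]
Apply Lemma \ref{local} to this partition and each small prime. At least $c-Ds$ indices $j$ lie in none of the sets $I_p$. Multiplying over the small primes gives $\rho_0\geq z^{c-Ds}$, which proves (\ref{small}).

Combining (\ref{parts}) and (\ref{small}), we get
\begin{align*}
\rho&\geq z^{L-1-Ds}\prod_{p\in\mathcal{P}}\frac{p}{z^D}\Big(\frac pz\Big)^{\nu_p-1}\\
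&\geq z^{L-1-Ds}\prod_{z\leq p<z^D}\frac{p}{z^D}
=\frac{z^{L-1}}{\prod_{p<z}p}\prod_{p<z^D}\frac{p}{z^D}.
\end{align*}
In the second line, we dropped factors that are at least $1$ and inserted factors that are less than $1$.

Finally, the $i$-th factor of $F(L)$ equals $\min\{z,p_{\lceil i/D\rceil}^{1/D}\}$. Each prime below $z^D$ is one of $p_1,\ldots,p_{g-1}$, and so occurs for exactly $D$ indices $i$. Hence $F(L)=z^{L-1}\prod_{p<z^D}(p/z^D)$. Since $z\leq d$, the first inequality in (\ref{low}) follows. The second follows from Proposition \ref{pprime}.
\end{IEEEproof}

When $L=gD+1$ and $p_g\leq d^D$, $F(L)$ is exactly the primorial $p_1p_2\cdots p_g$. Once the primes below $d^D$ are used up, each further modulus multiplies $F(L)$ by $d$.

\begin{corollary}\label{cgain}
For every $D$, $\tau$, and norm,
\begin{equation}\label{Gup}
G\leq4^d\prod_{p<d^D}\frac{d^D}{p}.
\end{equation}
In particular, $\rho^*(L)^{1/(L-1)}\to d$ as $L\to\infty$. For the max norm and integer $\tau$, diagonal $\tau$-robust moduli obey the stronger bound $\rho\geq d^{L-1-\pi(4\tau)}$.
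\end{corollary}
\begin{IEEEproof}
See Appendix \ref{acor}.
\end{IEEEproof}

\section{Explicit Moduli for the Max Norm}\label{s4}
We now construct $k+1\leq D+1$ moduli whose checks are generated by a single congruence. They are indexed from $0$ to $k$. The first lemma does not involve the norm.

\begin{lemma}\label{block}
Let $1\leq k\leq D$ and $Q\geq2$. Let $\h_0,\ldots,\h_k\in\Z^D$ have sum $\mathbf{0}$, and suppose that $(\h_1\ \cdots\ \h_k)$ has a $k\times k$ minor coprime to $Q$. Choose $\M_i$ with
\begin{equation}\label{blockmod}
\LAT(\M_i)=\{\x\in\Z^D:\h_i^T\x\equiv0\bmod Q\}.
\end{equation}
Then $|\det\M_i|=Q$ for all $i$, and $\rho=Q$. A tuple $(\x_i)$ is consistent if and only if $\sum_i\h_i^T\x_i\equiv0\bmod Q$. If $k\geq2$, the moduli are pairwise left coprime.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ablock}.
\end{IEEEproof}

In the rest of this section, we use the max norm and an integer $\tau\geq1$. Let $v=2\tau$, $w=2\tau+1$, $c_i=w^iv^{k-i}$, and
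\begin{equation}\label{defN}
N_k=\sum_{i=0}^{k}c_i=w^{k+1}-v^{k+1}.
\end{equation}
Note that $w^k\leq N_k\leq(k+1)w^k$.

Exactly $N_{L-1}^D$ tuples in $\E^L$ satisfy $\min_ie_i(j)=-\tau$ for every $j$. No two of them differ by a constant tuple. For $\tau$-robust moduli, they therefore lie in different cosets of the consistent tuples. This gives the usual counting bound
\begin{equation}\label{count}
\rho^*(L)\geq N_{L-1}^D\quad\text{for all }L.
\end{equation}
By Corollary \ref{cgain}, it is too small by a factor exponential in $L$ when $L\to\infty$. We show that it is nearly exact for $L\leq D+1$.

The following lemma is a form of the chair tiling \cite{Stein,BE}. We include a short proof.

\begin{lemma}\label{chair}
If integers $x_0,\ldots,x_k\in[-v,v]$ satisfy $\sum_ic_ix_i\equiv0\bmod N_k$, then they are all equal.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{achair}.
\end{IEEEproof}

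Write $N=N_k$ and $j^*=\min\{j,k\}$, and let $\delta$ be the Kronecker delta. For $0\leq i\leq k$ and $1\leq j\leq D$, define
\begin{equation}\label{defh}
h_i(j)=N^{j-1}\big(c_i-N\delta_{i,j^*}\big).
\end{equation}
The powers of $N$ place one chair check in each base-$N$ digit. The second term makes the $\h_i$'s sum to zero, and it makes $k$ of them independent.

\begin{algorithm}[!t]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE Let $t\in(-Q/2,Q/2]$ satisfy $t\equiv\sum_i\h_i^T\widetilde{\rr}_i\bmod Q$.
\FOR{$j=1,\ldots,D$}
\STATE Find $a_0,\ldots,a_k\in\{0,\ldots,v\}$ with $\sum_ic_ia_i\equiv t\bmod N$.
\STATE Set $\widehat{e}_i(j)=a_i-\tau$ for $0\leq i\leq k$.
\STATE Replace $t$ by $(t-\sum_ic_ia_i)/N+a_{j^*}$.
\ENDFOR
\STATE Return $\widehat{\e}_0,\ldots,\widehat{\e}_k$.
\end{algorithmic}
\end{algorithm}

Based on Algorithm \ref{alg}, we have the following result.

\begin{theorem}[Nearly optimal blocks]\label{tblock}
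Use the max norm and an integer $\tau\geq1$, and let $1\leq k\leq D$. For every integer $Q\geq4\tau N_k^D$ coprime to $2\tau N_k$, the $k+1$ moduli given by (\ref{blockmod}) and (\ref{defh}) are $\tau$-robust, with $|\det\M_i|=\rho=Q$. Algorithm \ref{alg} returns the errors up to a constant tuple. Consequently,
\begin{equation}\label{near}
N_k^D\leq\rho^*(k+1)\leq4\tau N_k^D+1.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By (\ref{defN}), $\sum_i\h_i=\mathbf{0}$. The matrix $(c_i-N\delta_{i,j})_{1\leq i,j\leq k}$ is a rank-one perturbation of $-N\mathbf{I}$. Its determinant is
\[
(-N)^{k-1}(c_1+\cdots+c_k-N)=\pm N^{k-1}v^k.
\]
So the first $k$ rows of $(\h_1\ \cdots\ \h_k)$ give a minor coprime to $Q$, and Lemma \ref{block} applies.

The true remainders are consistent. Hence, modulo $Q$,
\[
\sum_i\h_i^T\widetilde{\rr}_i\equiv\sum_{j=1}^{D}N^{j-1}t_j,\quad t_j=\sum_{i}c_i\big(e_i(j)-e_{j^*}(j)\big).
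\]
The term $i=j^*$ vanishes, so $|t_j|\leq2\tau(N-1)$. The sum over $j$ therefore has absolute value at most $2\tau(N^D-1)<Q/2$, and Step 1 finds it exactly.

Suppose that $t=\sum_{l\geq j}N^{l-j}t_l$ at the start of round $j$. Then $t\equiv\sum_ic_ie_i(j)\bmod N$, so $a_i=e_i(j)+\tau$ is a solution in Step 3. By Lemma \ref{chair}, every solution differs from this one by a constant. Hence $t_j=\sum_ic_ia_i-Na_{j^*}$, and Step 5 replaces $t$ by $(t-t_j)/N$. By induction, $(\widehat{\e}_i-\e_i)$ is constant.

A tuple in $\E_2^{k+1}$ can be written as $(\e_i-\e_i')$ with $\e_i,\e_i'\in\E$. If it is consistent, then the two error tuples give the same $t$ in Step 1, and hence the same output. So they differ by a constant, and the moduli are $\tau$-robust. Taking $Q=4\tau N^D+1$ and using (\ref{count}) gives (\ref{near}).
\end{IEEEproof}

\begin{remark}
In Step 3, $\sum_ic_ia_i$ lies in $[0,vN]$, so there are at most $w$ candidates for its value. For each candidate, reduction modulo $w$ gives $a_0$. Subtracting $c_0a_0$ and dividing by $w$ then gives $a_1$ in the same way, and so on. Algorithm \ref{alg} thus needs $O(\tau kD)$ arithmetic operations. The folding vectors follow from one exact MD-CRT, as in Appendix \ref{aoper}.
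\end{remark}

\begin{example}
Let $\tau=1$. For $D=3$ and $L=4$, Theorem \ref{tblock} gives $\rho=4\cdot65^3+1=1098501$, whereas $d^{L-1}=5^9=1953125$. For $D=4$ and $L=5$, it gives $4\cdot211^4+1$, which is less than $5^{16}/19$. These moduli are pairwise left coprime, so the gcld condition guarantees only $\tau<1/4$ for them.
\end{example}

\begin{example}
A variant improves on \cite{XXW} already for $D=2$, $L=3$, and $\tau=1$. Let $\M_0,\M_1,\M_2$ be
\[
\begin{pmatrix}5&0\\13&19\end{pmatrix},\quad
\begin{pmatrix}5&0\\4&19\end{pmatrix},\quad
\begin{pmatrix}5&0\\0&19\end{pmatrix}.
\]
An lcrm is $\mathrm{diag}(95,19)$, so $\rho=475<625=d^2$. In a consistent tuple from $\E_2^3$, the first elements are congruent modulo $5$, and hence equal. Modulo $19$, the rows $(1,4)$, $(-1,6)$, and $(0,9)$ annihilate the respective moduli and sum to zero. Therefore $4x_0(2)+6x_1(2)+9x_2(2)\equiv0\bmod19$. By Lemma \ref{chair}, the tuple is constant.
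\end{example}

\section{Minimum Redundancy for Many Moduli}\label{s5}
Blocks with coprime determinants can be joined at one modulus.

\begin{lemma}\label{glue}
Let $\M_1,\ldots,\M_a$ and $\M_1',\ldots,\M_b'$ be two $\tau$-robust lists with redundancies $\rho$ and $\rho'$. Suppose that every $\det\M_i$ is coprime to every $\det\M_j'$. Join the lists, and replace $\M_a$ and $\M_1'$ by an lcrm of the two. The resulting $a+b-1$ moduli are $\tau$-robust and have redundancy $\rho\rho'$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{aglue}.
\end{IEEEproof}

Call a prime $p$ \emph{good} if there are $D+1$ moduli that are $\tau$-robust with $|\det\M_i|=\rho=p$. By Lemma \ref{glue}, each new good prime adds $D$ moduli at the cost of a factor $p$. This is exactly the cost in $F(L)$. For the max norm and integer $\tau\geq1$, Theorem \ref{tblock} shows that every prime above
\[
P\triangleq4\tau N_D^D
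\]
is good. Since $w/(4\tau+1)\leq3/5$, we have
\begin{equation}\label{Psmall}
P/d^D\leq4\tau(D+1)^D(3/5)^{D^2}.
\end{equation}
So, for fixed $\tau$ and large $D$, almost all primes below $d^D$ are good.

\begin{theorem}[Phase transition]\label{tphase}
Use the max norm and an integer $\tau\geq1$, and let $D,L\geq2$. Then
\begin{equation}\label{twosided}
4^{-d}F(L)\leq\rho^*(L)\leq d^{D(\pi(P)+1)}F(L).
\end{equation}
Moreover, with $K=\min\{D,L\}$,
\begin{multline}\label{phase2}
\rho^*(L)^{\frac1{D(L-1)}}=\med\big\{2\tau+1,\,L^{1/D^2},\,4\tau+1\big\}\\
+O_\tau\Big(\frac{\ln K}{K}\Big).
\end{multline}
\end{theorem}
\begin{IEEEproof}
Write $L-1=gD+k$ with $0\leq k<D$. We first prove (\ref{twosided}). Its left half is Theorem \ref{tlow}. Let $s=\pi(P)$. Take one block for each of the primes $p_{s+1},\ldots,p_{s+g}$ that is below $d^D$. Join these blocks to a single list of copies of $(4\tau+1)\mathbf{I}$ that brings the total to $L$ moduli. Lemma \ref{glue} applies because $P>4\tau+1$. We get
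\[
\rho^*(L)\leq d^k\prod_{j=s+1}^{s+g}\min\{p_j,d^D\}\leq d^{k+Ds}\prod_{j=1}^{g}\min\{p_j,d^D\}.
\]
The last product is at most $F(L)$, which proves (\ref{twosided}).

Let $\beta$ be the left side of (\ref{phase2}), and let $b$ be the median. We next bound $\beta$ from below. By (\ref{count}), $\beta\geq w$, which suffices if $b=w$. If $b>w$, then $L>w^{D^2}>d$ and $b^D=\min\{d,L^{1/D}\}$. Since $p_{\lceil i/D\rceil}\geq i/D$, the $i$-th factor of $F(L)$ is at least $b^D(i/(DL))^{1/D}$. Also, $\prod_{i=1}^{L-1}(i/L)\geq\mathrm{e}^{-(L-1)}$ and $d\leq L-1$. Theorem \ref{tlow} therefore gives
\[
\beta\geq b\,(\mathrm{e}D)^{-1/D^2}4^{-1/D}=b-O_\tau(1/D).
\]

We finally bound $\beta$ from above, in three cases.

\textit{Case A}: $b=4\tau+1$. Then $\beta\leq b$ by Lemma \ref{bench}.

\textit{Case B}: $L\leq D+1$. By (\ref{near}), $\rho^*(L)\leq5\tau L^Dw^{D(L-1)}$. Hence $\beta\leq w(5\tau L)^{1/(L-1)}\leq b+O_\tau(\ln L/L)$.

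\textit{Case C}: $b<4\tau+1$ and $L>D+1$. The number $Y=4\tau(D+1)^Db^{D^2}$ is at least $P$ and at least $L$. By Proposition \ref{pprime}, the first $g+1$ primes above $P$ are $O(Y\ln Y)$. So each of them is at most $b^{D^2}\exp(O_\tau(D\ln D))$.

If $k\geq1$, choose a prime $q\in(4\tau N_k^D,8\tau N_k^D]$, and take the block of $k+1$ moduli with $Q=q$. Here $q\leq b^{Dk}\exp(O_\tau(D\ln D))$. Join this block, if present, and $g$ blocks of $D+1$ moduli, using $g$ of the above primes other than $q$. This gives
\[
\rho^*(L)\leq b^{D(L-1)}\exp\big(O_\tau((g+1)D\ln D)\big).
\]
Since $(g+1)D\leq2(L-1)$, we obtain $\beta\leq b+O_\tau(\ln D/D)$.
\end{IEEEproof}

\begin{remark}
By Corollary \ref{cgain}, the left side of (\ref{phase2}) tends to $4\tau+1$ as $L\to\infty$, uniformly in $D$, if only diagonal moduli are allowed. The first two regimes in (\ref{phase2}) thus belong to non-diagonal moduli. This advantage differs from the one in \cite{GX}, which comes from a better common factor. In the max norm, a scalar matrix is already the best common factor.
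\end{remark}

It remains to estimate the largest gain $G$ in (\ref{defG}). To cover fixed dimensions and the Euclidean norm, we need another supply of good primes. It is not explicit. Let
\[
u_D=(D+1)^D2^{-D^2},\qquad\phi(\alpha)=1-\alpha+\alpha\ln\alpha,
\]
with $\phi(0)=1$. Note that $u_D<1$ for $D\geq2$.

\begin{lemma}\label{good}
Use the Euclidean norm or the max norm, and fix $D\geq2$ and $\alpha>u_D$. For all sufficiently large $\tau$, every prime $p\geq\alpha d^D$ is good.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{agood}.
\end{IEEEproof}

\begin{theorem}[Largest gain over common factors]\label{tgain}
\begin{enumerate}
\item For the max norm and a fixed integer $\tau\geq1$, as $D\to\infty$,
\[
\ln G=(1+o(1))\,\pi\big((4\tau+1)^{D^2}\big).
\]
\item For the Euclidean norm or the max norm and a fixed $D\geq2$, as $\tau\to\infty$,
\[
\phi(u_D)-o(1)\leq\frac{\ln G}{\pi(d^D)}\leq1+o(1).
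\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $y=d^D$, which tends to infinity in both parts. By partial summation and the prime number theorem, for each fixed $\alpha\in[0,1)$,
\begin{equation}\label{psum}
\begin{split}
\sum_{\alpha y<p<y}\ln\frac yp&=\int_{\alpha y}^{y}\frac{\pi(x)-\pi(\alpha y)}{x}\,\mathrm{d}x\\
&=(\phi(\alpha)+o(1))\,\pi(y).
\end{split}
\end{equation}
Since $d\leq\sqrt y=o(\pi(y))$, (\ref{Gup}) and (\ref{psum}) with $\alpha=0$ give both upper bounds.

Suppose that all the primes in $(\alpha y,y)$ are good, and let $g$ be their number. Joining their blocks gives $L=gD+1$ moduli whose redundancy is the product of these primes, while $d^{L-1}=y^g$. So $\ln G$ is at least the sum in (\ref{psum}). In part 1), (\ref{Psmall}) allows every fixed $\alpha\in(0,1)$. In part 2), Lemma \ref{good} allows every fixed $\alpha\in(u_D,1)$. The lower bounds follow from the continuity of $\phi$.
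\end{IEEEproof}

The constant $\phi(u_D)$ exceeds $0.11$, $0.61$, and $0.94$ for $D=2$, $3$, and $4$, respectively, and it tends to $1$ as $D\to\infty$.

\section{Conclusion}\label{s6}
We have bounded the redundancy of the full-range robust MD-CRT with integer errors over all integer matrix moduli. In every norm, the common-factor moduli of \cite{XXW} are optimal up to a factor independent of the number of moduli. In the max norm with a fixed integer error bound, we determined the logarithm of that factor asymptotically in high dimension, together with the limiting redundancy rate. The transition in (\ref{phase}) occurs at numbers of moduli far beyond practical systems, for which the relevant statement is (\ref{near}). The exact constant in part 2) of Theorem \ref{tgain} and the Euclidean analogue of (\ref{phase}) remain open.

\appendix
\subsection{Proof of Lemma \ref{oper}}\label{aoper}
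1) Choose any $(\widehat{\e}_i)\in\E^L$ for which $(\widetilde{\rr}_i-\widehat{\e}_i)$ is consistent. The true errors are one such choice. Then $(\e_i-\widehat{\e}_i)$ is consistent and lies in $\E_2^L$, so it is constant. Hence all the differences $\rr_i-\rr_1$ are known. Since $\M_1\n_1\equiv\rr_i-\rr_1\bmod\M_i$ for all $i$, Proposition \ref{pcrt} gives $\M_1\n_1$. Then $\M_i\n_i=\M_1\n_1-(\rr_i-\rr_1)$, and $\widetilde{\m}-\m$ is the mean of the errors. There are $|\det\R|/|\det\M_1|$ choices of $\n_1$ and $|\det\M_1|$ choices of $\rr_1$.

2) Let $\epsilon_i$ be the $i$-th term of (\ref{wide}). As $\epsilon_i<1$, $\LAT(\M_i)$ has no nonzero vector of norm at most $4\tau$. Two elements of $\mathcal{A}$ that can give the same observations are within $2\tau$ of each other. In particular, two elements that are congruent modulo $\R$ are equal. So $\mathcal{A}$ is a complete residue system modulo $\R$.

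Choose $\m$ uniformly from $\mathcal{A}$. The $j$-th element of $\M_i^{-1}\rr_i$ represents the value at $\m$ of a homomorphism $\Z^D/\LAT(\R)\to\mathbb{Q}/\Z$. It is therefore uniform on $\{0,1/q,\ldots,(q-1)/q\}$ for some $q$, and the $j$-th element of $\M_i^{-1}\x$ is a multiple of $1/q$ for every $\x\in\Z^D$. A union bound over $j$ gives
\[
\Pr[\rr_i+\x\notin\N(\M_i)]\leq\|\M_i^{-1}\x\|_1.
\]

Now let $(\x_i)$ be consistent, where $\x_i=\e_i-\e_i'$ and $\e_i,\e_i'\in\E$. Since $\sum_i(\epsilon_i/2+\epsilon_i/4)<1$, some $\m\in\mathcal{A}$ has both $\rr_i+\x_i$ and $\rr_i+\e_i$ in $\N(\M_i)$ for all $i$. By consistency, some $\m'\in\mathcal{A}$ has the remainders $\rr_i+\x_i$. As $\rr_i+\e_i=(\rr_i+\x_i)+\e_i'$, we get $\|\m'-\m\|\leq2\tau$. The vector $\m'-\m-\x_i$ lies in $\LAT(\M_i)$ and has norm at most $4\tau$, so it is zero. Thus $(\x_i)$ is constant.

3) Take distinct primes $\gamma_i$ that divide none of the determinants. Then $\LAT(\gamma_i\M_i)=\LAT(\M_i)\cap\gamma_i\Z^D$. If $\m\equiv\x_i\bmod\M_i$ for all $i$, the scalar CRT gives a vector that is congruent to $\m$ modulo the integer $|\det\R|$ and to $\x_i$ modulo each $\gamma_i$. So the moduli $\gamma_i\M_i$ have the same consistent tuples. They satisfy (\ref{wide}) when the $\gamma_i$'s are large.

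\subsection{Proof of Lemma \ref{bench}}\label{abench}
1) The value of $\rho$ follows from Proposition \ref{pcrt}. The tuples whose entries are all congruent modulo $\M$ form a subgroup of index $|\det\M|^{L-1}$. It contains the consistent tuples, which have the same index, so the two subgroups are equal. This subgroup contains a nonconstant tuple from $\E_2^L$ exactly when $\LAT(\M)$ contains a nonzero element of $\E_2-\E_2=\E_4$.

2) A consistent tuple satisfies $\x_i-\x_l\in\LAT(\mathbf{G}_i)$ for $i\neq l$. These conditions define a subgroup of index $\prod_{i\neq l}|\det\mathbf{G}_i|$. Each $\LAT(\mathbf{G}_i)$ meets $\E_4$ only in $\mathbf{0}$, so $|\det\mathbf{G}_i|\geq d$. Both claims follow.

\subsection{Proof of Lemma \ref{cut}}\label{acut}
The vectors $\mathbf{y}\in\Z^D$ with $\bm{\eta}^T\mathbf{y}\equiv0\bmod1$ for all $\bm{\eta}\in\sigma_S(\C)$ form a sublattice of index $|\sigma_S(\C)|$. Suppose that it contains $\mathbf{a}-\mathbf{b}$, where $\mathbf{a},\mathbf{b}\in\E_2$. Set $\x_i=\mathbf{a}$ for $i\in S$ and $\x_i=\mathbf{b}$ otherwise. For every element of $\C$,
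\[
\sum_i\bm{\xi}_i^T\x_i\equiv\Big(\sum_{i\in S}\bm{\xi}_i\Big)^T(\mathbf{a}-\mathbf{b})\equiv0\bmod1.
\]
So $(\x_i)$ is consistent, and robustness gives $\mathbf{a}=\mathbf{b}$. The sublattice thus meets $\E_4$ only in $\mathbf{0}$, and its index is at least $d$.

\subsection{Proof of Lemma \ref{local}}\label{alocal}
Let $\mathcal{Y}_j=\sigma_{S_j}(\C_p)$ and $\mathcal{Y}=\sum_j\mathcal{Y}_j$. This is a finite $p$-subgroup of $(\mathbb{Q}/\Z)^D$. Multiplication by $p$ on it has a kernel of order at most $p^D$, so $\mathcal{Y}/p\mathcal{Y}$ has dimension at most $D$ over $\Z/p\Z$. Hence there is a set $I_p$ of at most $D$ indices such that $\mathcal{Y}'=\sum_{j\in I_p}\mathcal{Y}_j$ satisfies $\mathcal{Y}=\mathcal{Y}'+p\mathcal{Y}$. Iterating this identity gives $\mathcal{Y}=\mathcal{Y}'$.

Choose $\bm{\eta}_j\in\mathcal{Y}_j$ arbitrarily for $j\notin I_p$. Since $\mathcal{Y}=\mathcal{Y}'$, we can choose $\bm{\eta}_j\in\mathcal{Y}_j$ for $j\in I_p$ so that $\sum_j\bm{\eta}_j=\mathbf{0}$. Each $\bm{\eta}_j$ is a sum of elements $\bm{\xi}_i\in\mathcal{X}_i$, $i\in S_j$, of $p$-power order. The parts are disjoint, so these elements together form a member of $\C_p$. Thus $\C_p$ maps onto $\prod_{j\notin I_p}\mathcal{Y}_j$.

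\subsection{Proof of Corollary \ref{cgain}}\label{acor}
Each prime occurs at most $D$ times in $F(L)$, so $F(L)\geq d^{L-1}\prod_{p<d^D}(p/d^D)$. Theorem \ref{tlow} then gives (\ref{Gup}). Together with $\rho^*(L)\leq d^{L-1}$, this gives the limit.

For $D=1$ and integer $\tau$, the first inequality in (\ref{low}) gives $\rho\geq(4\tau+1)^{L-1-\pi(4\tau)}$. If diagonal moduli are $\tau$-robust in the max norm, then so are the scalar moduli in each coordinate. Their redundancy is the product of the $D$ scalar redundancies.

\subsection{Proof of Lemma \ref{block}}\label{ablock}
Consider the map $\m\mapsto(\h_i^T\m\bmod Q)_{0\leq i\leq k}$, whose kernel is $\LAT(\R)$. By the assumption on the minor, its last $k$ components take all possible values. So its image is the group of all zero-sum tuples in $(\Z/Q\Z)^{k+1}$. This gives the test for consistency and $|\det\R|=Q^k$. Every component is onto, so $|\det\M_i|=Q$ and $\rho=Q$. If $k\geq2$, every two components are jointly onto, so the two corresponding lattices sum to $\Z^D$.

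\subsection{Proof of Lemma \ref{chair}}\label{achair}
Write $\sum_ic_ix_i=aN_k$ and $y_i=x_i-a$. Then $\sum_iy_iX^i$ vanishes at $X=w/v$. By Gauss's lemma, it equals $(vX-w)\sum_{i=0}^{k-1}q_iX^i$ with integers $q_i$. That is, $y_i=vq_{i-1}-wq_i$, where $q_{-1}=q_k=0$.

Suppose that some $q_i\neq0$. After changing all signs if necessary, $\mu=\max_iq_i\geq1$. Let $i$ and $l$ be the first and last indices at which $\mu$ is attained. Then
\begin{align*}
y_i&\leq v(\mu-1)-w\mu=-v-\mu,\\
y_{l+1}&\geq v\mu-w(\mu-1)=w-\mu.
\end{align*}
Hence $x_{l+1}-x_i\geq2v+1$, a contradiction. So every $x_i$ equals $a$.

\subsection{Proof of Lemma \ref{glue}}\label{aglue}
A consistent tuple for the joined list restricts to a consistent tuple for each original list. If its entries lie in $\E_2$, both restrictions are constant. They share one entry, so the whole tuple is constant. The index of the intersection of two sublattices of coprime indices is the product of the indices. Applying this to $\M_a$ and $\M_1'$, and to the lcrm's of the two lists, shows that (\ref{red}) equals $\rho\rho'$.

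\subsection{Proof of Lemma \ref{good}}\label{agood}
Let $\mathcal{L}_0\subset\mathbb{R}^D$ have the least covolume $\Delta$ among lattices of minimum distance $1$. For the max norm, take $\mathcal{L}_0=\Z^D$. Every integer $x$ equals $\sum_{j=0}^3\lfloor(x+j)/4\rfloor$, and each term is within $1$ of $x/4$. So $\E_4$ contains all integer vectors of norm at most $4\tau-4\sqrt D$. For $\tau>\sqrt D$, this gives
\begin{equation}\label{dlow}
d\geq\Delta(4\tau-4\sqrt D)^D.
\end{equation}

Define a lattice and a compact convex set in $(\mathbb{R}^D)^D$ by
\begin{align*}
\mathcal{L}&=\Big\{(\mathbf{a}_i-\mathbf{a}_0)_{i=1}^D:\mathbf{a}_0,\ldots,\mathbf{a}_D\in\mathcal{L}_0,\ \sum_{i=0}^D\mathbf{a}_i=\mathbf{0}\Big\},\\
\mathcal{K}&=\big\{(\x_i-\x_0)_{i=1}^D:\|\x_0\|,\ldots,\|\x_D\|\leq1\big\}.
\end{align*}
The lattice $\mathcal{L}$ is the image of $\mathcal{L}_0^D$ under $(\mathbf{a}_i)\mapsto(\mathbf{a}_i+\sum_{j=1}^D\mathbf{a}_j)$. This map has determinant $(D+1)^D$. So the covolume of $\mathcal{L}$ is $V=(D+1)^D\Delta^D$.

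We claim that $\mathcal{L}\cap r\mathcal{K}=\{\mathbf{0}\}$ for $0<r<1$. Otherwise, there are $\mathbf{a}_i\in\mathcal{L}_0$, not all zero and with sum zero, and a point $\mathbf{b}$ with $\|\mathbf{a}_i-\mathbf{b}\|\leq r$ for all $i$. In the Euclidean norm, the nonzero $\mathbf{a}_i$'s have mean zero. So the mean of $\|\mathbf{a}_i-\mathbf{b}\|^2$ over them is at least $1+\|\mathbf{b}\|^2$. In the max norm, some coordinate takes both a value at least $1$ and a value at most $-1$. Either conclusion contradicts $r<1$.

Fix $r<1$ with $r^{D^2}\alpha>u_D$. Since $\mathcal{K}$ is compact, all lattices of covolume $V$ in some open neighborhood of $\mathcal{L}$ also meet $r\mathcal{K}$ only in $\mathbf{0}$. Put $\theta=(p/V)^{1/D^2}$. By Proposition \ref{pequi}, for large $p$, a proportion bounded away from zero of the index-$p$ sublattices of $(\Z^D)^D$ meet $r\theta\mathcal{K}$ only in $\mathbf{0}$.

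The index-$p$ sublattices are the sets
\[
\Big\{(\mathbf{y}_i)_{i=1}^D:\ \sum_{i=1}^D\h_i^T\mathbf{y}_i\equiv0\bmod p\Big\},
\]
one for each nonzero matrix $(\h_1\ \cdots\ \h_D)$ modulo $p$ up to scalars. The proportion of singular matrices is $O(1/p)$. So, for all $p$ above a bound independent of $\tau$, some nonsingular matrix gives a sublattice that meets $r\theta\mathcal{K}$ only in $\mathbf{0}$.

Apply Lemma \ref{block} to this matrix, with $k=D$, $Q=p$, and $\h_0=-\sum_{i\geq1}\h_i$. For a consistent tuple in $\E_2^{D+1}$, the differences $(\x_i-\x_0)_{i=1}^D$ lie in the sublattice and in $2\tau\mathcal{K}$. If $p\geq\alpha d^D$, then (\ref{dlow}) gives
\[
r\theta\geq r(\alpha/u_D)^{1/D^2}(2\tau-2\sqrt D)\geq2\tau
\]
for all large $\tau$. The tuple is then constant, so $p$ is good.

\end{document}
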